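# The Price of Learning a Hypothesis Space Instead of a Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

What is learned from many prediction problems can be handed to a new problem as a prior or as a hypothesis space, and the two are usually treated as counterparts. This paper determines how far apart they are. We judge a hypothesis space by the sum of its approximation error and its uniform estimation error, and we optimize over all sets of predictors, with the distribution of tasks known. The best hypothesis space matches the Bayes learner when given $O(1+\mathcal I)$ times as many examples, where $\mathcal I$ is the mutual information between the task and one input. This factor is necessary, already for a mixture of two Gaussians. For that model we characterize the best hypothesis space under Gaussian priors and under priors with arbitrary independent symmetric coordinates. With a Gaussian prior of covariance $\Sigma$ and $n$ examples, some hypothesis space improves on random guessing if and only if $n\|\Sigma\|>1$, although one example may suffice for the Bayes learner. Unlabeled data from the target task close this gap, which no number of source tasks can do.

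## 1 Introduction

A learner that has seen many related prediction problems should need fewer labels for the next one. There are two standard ways to store this experience. Hierarchical Bayesian modeling stores a prior over tasks [4]. Structural learning, also called bias learning or representation learning, stores a hypothesis space that is rich enough to contain good predictors and small enough for training error to be trusted [3, 5].

Ando and Zhang [3] develop both views and present the second as the learning-theoretic counterpart of the first. They argue informally that a good shared hypothesis space should exist, and propose to find it from the principal components of the task predictors. Their analysis, like later ones [1, 14], bounds the cost of selecting a member of a given family of spaces. It leaves an earlier question unanswered. If a prior makes new tasks easy, is there any hypothesis space that does the same?

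We study this question with no restriction on the family and with the distribution of tasks known. Our lower bounds therefore hold for any number of source tasks and any amount of computation. At a fixed accuracy, the results are as follows.

- Replacing a prior by a hypothesis space costs at most a factor $O(1+\mathcal I)$ in sample size. This factor is attained for every order of magnitude of $\mathcal I$ and of the Bayes sample size.
- In the two-class Gaussian mixture with independent symmetric feature weights, a hypothesis space can use only features that are individually significant. We identify the significance threshold for every such prior. For Gaussian priors, the principal components of [3] are optimal among all hypothesis spaces, including nonlinear ones.
- In dimension $p$, one example may suffice for the Bayes learner while every class of VC dimension $o(\sqrt p)$ has approximation error $1/2-o(1)$.
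- The factor disappears if the space may depend on unlabeled inputs of the target task. We give a matching lower bound on their number.

Two lines of earlier work are closest. Nagarajan and Kolter [15] showed that uniform convergence can fail on the outputs of a successful algorithm. Glasgow, Wei, Wootters and Ma [11] proved a one-sided version for near-maximum-margin classifiers, in a model close to our isotropic one and with the same threshold. Their argument changes the signal while keeping the noise, and is a precursor of our couplings. These results concern classes that contain the outputs of specified algorithms. They do not exclude a better class.

The second line concerns partial concepts. Alon, Hanneke, Holzman and Moran [2] constructed a learnable partial class for which empirical risk minimization over any total class can fail. Partial classes of bounded Littlestone dimension with no extension of bounded VC dimension were found in [8, 7], and the optimal logarithmic bound appears in [16]. These are specially constructed classes, and the failure is in the worst case over tasks. Structural learning asks only for approximate success on the average task. We rule out even a small average advantage, and do so in a standard statistical model. Lower bounds for frozen linear representations appear in [9].

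The paper is organized as follows. Section 2 states the problem and introduces our main tool. Section 3 converts a prior into a hypothesis space. Section 4 contains the main results, and Section 5 gives a noise-free example. Section 6 treats unlabeled data, and Section 7 discusses the scope of the results. The theorems are proved in the appendices.

## 2 The Comparison Problem

### 2.1 Priors and hypothesis spaces

An *environment* consists of a random task $\tau$ and, for each task, a distribution $D_\tau$ on $\mathcal X\times\{\pm1\}$. A predictor is a measurable function $f:\mathcal X\to[-1,1]$ with loss $(1-yf(\mathbf x))/2$. This is the classification error, with values in $(-1,1)$ read as randomized predictions. Let $R_\tau(f)$ be the expected loss. Let $\hat R(f,S)$ be the average loss on a sample $S$ of $n$ independent examples from $D_\tau$.

With the true prior, the best achievable error is
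$$\mathrm{Bayes}(n)=\inf_{\mathcal A}\mathbf E\,R_\tau(\mathcal A(S)),$$
where $\mathcal A$ ranges over all learning algorithms.

**Definition 2.1** *The approximation and estimation errors of a hypothesis space $\mathcal H$ are*
$$\mathrm{App}(\mathcal H)=\mathbf E\inf_{f\in\mathcal H}R_\tau(f),\qquad \mathrm{Est}_n(\mathcal H)=\mathbf E\sup_{f\in\mathcal H}\big[R_\tau(f)-\hat R(f,S)\big].$$
*The best structural guarantee is*
$$\mathrm{Struct}(n)=\inf_{\mathcal H}\big[\mathrm{App}(\mathcal H)+\mathrm{Est}_n(\mathcal H)\big].$$

The sum is the usual bound on the risk of empirical risk minimization, so $\mathrm{Bayes}(n)\le\mathrm{Struct}(n)\le1/2$. The second term is the one-sided deviation that [3] bounds by covering numbers. We use its exact value, so spaces of infinite VC dimension are allowed to compete.

For measurability we take $\mathcal H$ countable. Nothing is lost in our lower bounds. There, all input distributions have densities with respect to one probability measure, and passing to a countable $L_1$-dense subset preserves App and cannot increase Est.

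We use two standard bounds [18], in which $C_0$ is a universal constant:
$$\mathrm{Est}_n(\mathcal H)\le\sqrt{\frac{\ln|\mathcal H|}{2n}},\qquad \mathrm{Est}_n(\mathcal H)\le C_0\sqrt{\frac dn}.\tag{1}$$
The second holds for $\pm1$-valued classes of VC dimension at most $d$. For such classes and every $n$, it gives
$$\mathrm{App}(\mathcal H)\ge \mathrm{Struct}(n)-C_0\sqrt{d/n}.\tag{2}$$
A lower bound on Struct thus limits what a small class can express, however it is trained.

### 2.2 Twin tasks

Our lower bounds exhibit a second task that explains the sample exactly as well as the true one.

**Definition 2.2** *An $n$-twin is a random task $\tau'$, defined jointly with $(\tau,S)$, such that $(\tau',S)$ has the same distribution as $(\tau,S)$. Its residual error $\beta$ is the smallest error probability in guessing $Y$ from $(\mathbf X,\tau')$, where $(\mathbf X,Y)$ is a fresh example from $D_\tau$.*

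**Lemma 2.1** *If an $n$-twin has residual error $\beta$, then $\mathrm{Struct}(n)\ge\beta$.*

*Proof.* Fix $\mathcal H$ and $\epsilon>0$. Let $f_t$ be the first member of $\mathcal H$ whose risk on task $t$ is within $\epsilon$ of the infimum. By the twin property,
$$\mathbf E\,\hat R(f_{\tau'},S)=\mathbf E\,\hat R(f_\tau,S)\le\mathrm{App}(\mathcal H)+\epsilon.$$
By definition, $\mathbf E\,R_\tau(f_{\tau'})\ge\beta$. Subtracting gives $\mathrm{Est}_n(\mathcal H)\ge\beta-\mathrm{App}(\mathcal H)-\epsilon$. ■

The argument also covers penalized, localized and margin-based bounds. Suppose that $C(f,S)\ge0$, and that with probability $1-\delta$ we have $R_\tau(f)\le C(f,S)$ for all $f\in\mathcal H$. Then
$$\mathbf E\,C(f_\tau,S)=\mathbf E\,C(f_{\tau'},S)\ge\beta-\delta.$$
Hence no such bound can certify the predictor $f_\tau$ below level $\beta-\delta$.

### 2.3 An exact formula

A relaxation of the twin argument is always tight. Suppose that $\mathcal X$ and the set of tasks are finite, and let $\pi(t)=\Pr(\tau=t)$. Define the signal of task $t$ and the sampling noise, both in $\mathbb R^{\mathcal X}$, by
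$$s_t(\mathbf x)=D_t(\mathbf x,1)-D_t(\mathbf x,-1),\qquad \xi=\frac1n\sum_{i=1}^nY_i\,\delta_{\mathbf X_i}-s_\tau .$$

**Theorem 2.1** *For every finite environment,*
$$1-2\,\mathrm{Struct}(n)=\min_{\tau'}\sum_t\big\|\pi(t)s_t-\mathbf E\big[\xi\,\mathbf 1\{\tau'=t\}\big]\big\|_1,$$
*where $\tau'$ ranges over all random tasks defined jointly with $(\tau,S)$.*

The proof, in Appendix A, is a minimax argument in the spirit of Strassen's theorem [17]. It says that all hypothesis spaces fail exactly when the sampling noise can be sorted so as to imitate the signals.

## 3 From a Prior to a Hypothesis Space

Let $\mathcal I=I(\tau;\mathbf X)$ be the mutual information, in nats, between the task and one input.

**Theorem 3.1** *For every environment, every $n\ge1$ and $\epsilon\in(0,1)$, and every $N\ge n(\mathcal I+3)/\epsilon^3$,*
$$\mathrm{Struct}(N)\le\mathrm{Bayes}(n)+3\epsilon.$$

The proof is in Appendix B. It is a random coding argument [10], in which the hypothesis space consists of the predictors learned on sufficiently many source tasks. A factor of the same form occurs in one-way communication complexity [13]. The case $\mathcal I=0$ is an average-case form of the covering argument of Benedek and Itai [6].

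When all tasks share an input distribution, we have $\mathcal I=0$, and the two views agree up to constants. This is the situation for auxiliary problems built on a common pool of unlabeled inputs. We show next that otherwise the full factor can be lost.

## 4 Analysis of the Gaussian Mixture Model

In this section a task is a vector $\mathbf w\in\mathbb R^p$. The label $Y$ is a uniform sign, and
$$\mathbf X=Y(\mathbf w+\mathbf g),\qquad \mathbf g\sim\mathcal N(0,I_p).$$
The best classifier for the task is $\mathrm{sign}(\mathbf w^T\mathbf x)$. Its error is $\Phi(-\|\mathbf w\|)$, where $\Phi$ is the standard normal distribution function. The theorems of this section are proved in Appendix C.

### 4.1 Gaussian priors

Let $\mathbf w\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Let the rows of $\Theta_h$ be the first $h$ eigenvectors, and put
$$\mathcal H_h=\{\mathbf x\mapsto\mathrm{sign}(\mathbf v^T\Theta_h\mathbf x):\mathbf v\in\mathbb Q^h\}.$$
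This is the population version of the low-dimensional structure in [3]. Its approximation error is $\mathbf E\,\Phi(-\|\Theta_h\mathbf w\|)$.

**Theorem 4.1** *Let $h(n)$ be the number of eigenvalues larger than $1/n$. The following hold for all $n$, $p$ and $\Sigma$.*

*(a) $\mathrm{Struct}(n)\ge\mathrm{App}(\mathcal H_{h(n)})$.*

*(b) $\mathrm{Struct}(n)<1/2$ if and only if $n\lambda_1>1$.*

*(c) There is a universal constant $C$ such that for each $\epsilon\in(0,1/2]$, some $h$ satisfies*
$$\mathrm{App}(\mathcal H_h)+\mathrm{Est}_N(\mathcal H_h)\le\mathrm{Struct}(n)+2\epsilon\quad\text{for all }N\ge Cn\epsilon^{-2}\ln(1/\epsilon).$$

*(d) $\mathrm{Bayes}(n)\ge\frac12\big(1-\sqrt{n\,\mathrm{tr}\,\Sigma^2}\big)$. If $n\lambda_1\le1$, then $\mathrm{Bayes}(n)\le\frac12\exp(-n\,\mathrm{tr}\,\Sigma^2/8)$.*

By (c), whatever any hypothesis space guarantees, the principal components guarantee with a constant factor more data. By (b) and (d), the two frameworks respond to different norms of $\Sigma$. A hypothesis space needs a large operator norm, while a prior can exploit a large Frobenius norm.

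For example, take $\Sigma=6p^{-1/2}I_p$ with $p\ge36$. One example gives error below $1\%$, yet $\mathrm{Struct}(n)=1/2$ for all $n\le\sqrt p/6$. More generally, Theorem 3.1 is tight over the whole range of $n$ and $\mathcal I$.

**Corollary 4.1** *For all integers $n,J\ge1$ and all $\epsilon\in(0,1/2]$, there is an environment with*
$$\mathcal I\le5J\ln(1/\epsilon),\qquad\mathrm{Bayes}(n)\le\epsilon,\qquad\mathrm{Struct}(nJ)=1/2.$$
*In it, every class of VC dimension $d$ has approximation error at least $1/2-C_0\sqrt{d/(nJ)}$.*

*Proof.* Take $\Sigma=I_p/(nJ)$ with $p=\lceil8nJ^2\ln(1/\epsilon)\rceil$. By data processing,
$$\mathcal I\le I(\mathbf w;\mathbf w+\mathbf g)\le\tfrac12\mathrm{tr}\,\Sigma\le5J\ln(1/\epsilon).$$
Now apply (b), (d) and (2). ■

### 4.2 General priors with independent coordinates

Gaussian priors are often mis-specified, a point that [3] illustrates with two-point and sparse mixtures. We now let $w_1,\dots,w_p$ be independent, with arbitrary distributions symmetric about zero.

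**Definition 4.1** *The significance threshold of feature $j$ at sample size $n$ is*
$$\theta_j=\min\Big\{s\ge\tfrac1{2\sqrt n}:\ \Pr(|w_j|\ge s)\ge e^{-16ns^2}\Big\},$$
*with $\theta_j=\infty$ if the set is empty. Let $\mathbf w^{[n]}$ have coordinates $w_j\mathbf 1\{|w_j|\ge\theta_j\}$, and put*
$$\Psi(n)=\mathbf E\,\Phi(-\|\mathbf w^{[n]}\|).$$

The set is closed because the tail function is upper semicontinuous. The quantity $\Psi(n)$ is the error of an oracle that knows the significant weights and ignores the other features. Let $\delta_n$ be the probability that $|w_j|\ge\theta_j>1$ for some $j$. It is zero if the weights are bounded by one, and it is always at most $pe^{-16n}$.

**Theorem 4.2** *For every prior with independent symmetric coordinates and every $n$,*
$$\mathrm{Struct}(n)\ge\Psi(n).$$
*Conversely, for each $\epsilon\in(0,1/2]$ there is a finite set $\mathcal H$ of linear classifiers with*
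$$\mathrm{App}(\mathcal H)+\mathrm{Est}_N(\mathcal H)\le\Psi(n)+\delta_n+3\epsilon\quad\text{for all }N\ge275\,n\,\epsilon^{-4}\ln(1/\epsilon).$$

For bounded weights, or for $n\ge\ln(p/\epsilon)$, this determines the structural learning curve up to $O(\epsilon)$ in error and a constant factor in sample size. The constant depends on neither the prior nor the dimension.

The lower bound gives no credit to features below their thresholds, however many there are. For instance, let each $w_j$ equal $\pm\mu$ with total probability $q$, and zero otherwise. Then $\mathrm{Struct}(n)=1/2$ for every $p$ whenever
$$n\mu^2<\max\{\tfrac14,\tfrac1{16}\ln(1/q)\}.$$
By contrast, the one-example rule $\mathrm{sign}(Y_1\mathbf X_1^T\mathbf x)$ has error tending to zero as $p\to\infty$, by the law of large numbers.

## 5 A Noise-free Example

The gap can be linear in the number of input bits, even when one example determines every label. Let the task be a uniformly random symmetric matrix $M$ over $\mathbb F_2$, with rows and columns indexed by $0,\dots,k$. To generate an example, draw $\mathbf a\in\mathbb F_2^{k+1}$ uniformly subject to $a_0=1$, and let $\mathbf b=M\mathbf a$. The input is $(a_1,\dots,a_k,b_1,\dots,b_k)$ and the label is $(-1)^{b_0}$.

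**Theorem 5.1** *In this environment $\mathrm{Bayes}(1)=0$, while $\mathrm{Struct}(n)\ge1/2-2^{n-k}$ for all $n\ge1$.*

The proof is in Appendix D. The order $k$ is correct, since the $2^{k+1}$ affine functions of $(a_1,\dots,a_k)$ have zero approximation error.

The tasks form a partial concept class of Littlestone dimension one on $4^k$ points. That such a class can require logarithmic VC dimension for exact extension is known [16]. Here (2) shows that the same order is required even for $51\%$ accuracy on the average task.

## 6 Semi-supervised Learning

Source tasks reveal at most the environment, and our lower bounds already assume it known. Unlabeled data from the target task are a different resource. Define $\mathrm{Struct}(n,u)$ as in Definition 2.1, but let $\mathcal H$ depend measurably on $u$ further unlabeled inputs from the target task.

**Theorem 6.1** *For every environment,*
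$$\mathrm{Struct}(n,u)\le\mathrm{Bayes}(u)+\sqrt{u/(2n)}.$$
*For the Gaussian priors of Section 4.1 with $n\lambda_1\le1$,*
$$\mathrm{Struct}(n,u)\ge\mathrm{Bayes}(u).$$

The proof is in Appendix E. The upper bound uses the known device of running a learner on all labelings of the unlabeled inputs [6, 12]. The lower bound shows that no other use of those inputs improves its first term.

Consider the environment of Corollary 4.1 with $J$ large. Without unlabeled data, more than $nJ$ labels are needed for any nontrivial guarantee. With $n$ unlabeled inputs, $\lceil n/\epsilon^2\rceil$ labels give the guarantee $2\epsilon$, whatever $J$ is. By Theorem 4.1(d), with at most $nJ$ labels, a guarantee bounded away from $1/2$ requires $\Omega(n/\ln(1/\epsilon))$ unlabeled inputs.

## 7 Discussions

Figure 1 summarizes the comparison.

| environment | true prior | best hypothesis space |
|---|---|---|
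| common input distribution | $n$ | $O(n)$ |
| arbitrary | $n$ | $O(n(1+\mathcal I))$, tight |
| $\Sigma=(r^2/p)I_p$, with $1\ll r^2\le\sqrt p$ | $\Theta(p/r^4)$ | $\Theta(p/r^2)$ |
| symmetric matrices | $1$ | $\Theta(k)$ |
| arbitrary, space built from $n$ unlabeled target inputs | $n$ | $O(n)$ |

Figure 1: Labeled examples needed for a fixed accuracy

The separation in Section 4 has a simple cause. Twins can be built one feature at a time, so adding weak features never destroys them. The evidence available to the Bayes learner, on the other hand, accumulates over features.

Our results concern approximation error and uniform guarantees. They do not say that every algorithm working in a large space fails. Under a Gaussian prior the Bayes rule is a linear classifier, and it minimizes a quadratically regularized empirical objective. Below the threshold, however, its success cannot be attributed to the space it searches. Any space with small approximation error also contains a predictor that, on average, fits the sample to that same level and is no better than guessing.

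Theorem 2.1 covers all finite environments, but only in variational form. An explicit analogue of Theorem 4.2 for priors with dependent coordinates remains open.

## A Proof of Theorem 2.1

Since $R_t(f)=(1-\langle s_t,f\rangle)/2$, we have
$$1-2\big[\mathrm{App}(\mathcal H)+\mathrm{Est}_n(\mathcal H)\big]=\mathbf E\sup_{f\in\mathcal H}\langle s_\tau,f\rangle-\mathbf E\sup_{f\in\mathcal H}\langle\xi,f\rangle.$$
Keeping only one nearly optimal $f_t$ for each task changes the first term arbitrarily little and cannot increase the second. Conversely, any family $(f_t)$ is a hypothesis space. Therefore
$$1-2\,\mathrm{Struct}(n)=\max_{(f_t)}\Big[\sum_t\pi(t)\langle s_t,f_t\rangle-\mathbf E\max_t\langle\xi,f_t\rangle\Big].$$
The last expectation is the maximum of $\mathbf E\langle\xi,f_{\tau'}\rangle$ over conditional distributions of $\tau'$ given $(\tau,S)$. The objective is then bi-affine on a product of compact convex sets, so we may exchange the maximum and the minimum. Maximizing over each $f_t\in[-1,1]^{\mathcal X}$ gives the $\ell_1$ norms. ■

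## B Proof of Theorem 3.1

We may assume $\mathcal I<\infty$. The examples are independent given $\tau$, so $I(\tau;S)\le n(\mathcal I+\ln2)$. Let $\Lambda(\tau,S)$ be the density of the joint law of $(\tau,S)$ with respect to the product of its marginals. Since $x\ln(1/x)\le1$, we have $\mathbf E(\ln\Lambda)_+\le I(\tau;S)+1$. Put
$$L=\frac{n(\mathcal I+\ln2)+1}{\epsilon},\qquad m=\lceil e^L/\epsilon\rceil.$$
Markov's inequality gives $\Pr(\Lambda>e^L)\le\epsilon$.

Fix an algorithm $\mathcal A$. Let $S_1,\dots,S_m$ be samples of size $n$ from $m$ new independent tasks, and let $\mathcal H=\{\mathcal A(S_1),\dots,\mathcal A(S_m)\}$. For a fixed target $\tau$ and $r\in[0,1]$, put
$$b=\Pr\big(R_\tau(\mathcal A(S))\le r,\ \Lambda\le e^L\mid\tau\big).$$
By a change of measure, each $\mathcal A(S_\ell)$ has risk at most $r$ on $\tau$ with probability at least $e^{-L}b$. By convexity of the exponential, the probability that none does is at most
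$$e^{-b/\epsilon}\le1-b+e^{-1/\epsilon}\le1-b+\epsilon.$$
Integrating over $r$ and $\tau$ gives $\mathbf E\,\mathrm{App}(\mathcal H)\le\mathbf E\,R_\tau(\mathcal A(S))+2\epsilon$. Some realization of $\mathcal H$ satisfies this bound.

Finally, $\ln m\le L+\ln(2/\epsilon)\le n(\mathcal I+3)/\epsilon$, so (1) gives $\mathrm{Est}_N(\mathcal H)\le\epsilon$. Take the infimum over $\mathcal A$. ■

## C Proofs of Theorems 4.1 and 4.2

Let $\mathbf Z_i=Y_i\mathbf X_i$ and $\bar{\mathbf Z}=\frac1n\sum_i\mathbf Z_i$. Given $\mathbf w$, we have $\bar{\mathbf Z}\sim\mathcal N(\mathbf w,I_p/n)$. The labels and the residuals $\mathbf Z_i-\bar{\mathbf Z}$ are independent of $(\mathbf w,\bar{\mathbf Z})$. Hence any triple $(\mathbf w,\bar{\mathbf Z},\mathbf w')$ in which $(\mathbf w,\bar{\mathbf Z})$ and $(\mathbf w',\bar{\mathbf Z})$ both have the correct law yields a twin, once independent labels and residuals are attached.

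**Lemma C.1** *Let the prior have independent coordinates. Suppose that for each $j$ there are a Borel set $V_j\subset\mathbb R$ and a triple $(w_j,\bar Z_j,w_j')$ such that:*

- *both $(w_j,\bar Z_j)$ and $(w_j',\bar Z_j)$ have the correct law;*
- *$w_j=w_j'$ when $w_j'\in V_j$;*
- *the conditional law of $w_j$ given $w_j'$ is symmetric when $w_j'\notin V_j$.*

*Then $\mathrm{Struct}(n)\ge\mathbf E\,\Phi\big(-(\sum_jw_j^2\mathbf 1\{w_j\in V_j\})^{1/2}\big)$.*

*Proof.* Take the triples independent, which gives a twin. Condition on $\mathbf w'$. The coordinates $X_j=Y(w_j+g_j)$ of a fresh input are independent given $Y$. If $w_j'\notin V_j$, then $w_j+g_j$ is symmetric, so the law of $X_j$ does not depend on $Y$. The other coordinates have law $\mathcal N(Yw_j',1)$. The residual error is therefore the stated quantity, and Lemma 2.1 applies. ■

**Proof of Theorem 4.1.** Rotate coordinates so that $\Sigma$ is diagonal.

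(a) If $\lambda_j>1/n$, take $w_j'=w_j$ and $V_j=\mathbb R$. Otherwise take $V_j=\emptyset$ and
$$\bar Z_j=w_j+w_j'+\zeta_j,$$
where $w_j,w_j'\sim\mathcal N(0,\lambda_j)$ and $\zeta_j\sim\mathcal N(0,1/n-\lambda_j)$ are independent. Then $\bar Z_j-w_j$ is $\mathcal N(0,1/n)$ and independent of $w_j$, and the same holds for $w_j'$. Apply Lemma C.1.

(b) If $n\lambda_1\le1$, part (a) gives $\mathrm{Struct}(n)=1/2$. Otherwise, let $f$ be $sx_1$ clipped to $[-1,1]$, with $s>0$, and let $\mathcal H=\{f,-f\}$. Since $f$ is odd, $Yf(\mathbf X)=f(\mathbf Z)$. Writing $F(\mathbf w)=\mathbf E[f(\mathbf Z)\mid\mathbf w]$, we have
$$1-2\big[\mathrm{App}(\mathcal H)+\mathrm{Est}_n(\mathcal H)\big]=\mathbf E|F(\mathbf w)|-\mathbf E\Big|\frac1n\sum_if(\mathbf Z_i)-F(\mathbf w)\Big|.$$
Divide by $s$ and let $s\to0$. By dominated convergence the limit is $\sqrt{2/\pi}\,(\sqrt{\lambda_1}-1/\sqrt n)$, which is positive.

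(c) Let $h=\min\{h(n),\lceil4n\ln(1/\epsilon)\rceil\}$. If $h=h(n)$, then $\mathrm{App}(\mathcal H_h)\le\mathrm{Struct}(n)$ by (a). Otherwise, since $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$,
$$\mathrm{App}(\mathcal H_h)\le\prod_{j\le h}(1+\lambda_j)^{-1/2}\le e^{-h/(4n)}\le\epsilon.$$
The VC dimension of $\mathcal H_h$ is at most $h$, so (1) gives $\mathrm{Est}_N(\mathcal H_h)\le\epsilon$.

(d) The Bayes learner guesses $Y$ from $(\bar{\mathbf Z},\mathbf X)$. Given $Y$, the pairs $(\bar Z_j,X_j)$ are independent centered Gaussians with correlations $Y\rho_j$, where
$$\rho_j^2=\frac{n\lambda_j^2}{(1+n\lambda_j)(1+\lambda_j)}.$$
The Hellinger affinity of the two conditional laws is $A=\prod_j(1-\rho_j^2)^{1/2}$. The optimal testing error lies between $\frac12(1-\sqrt{1-A^2})$ and $A/2$. The lower bound follows from $1-A^2\le\sum_j\rho_j^2\le n\,\mathrm{tr}\,\Sigma^2$. If $n\lambda_1\le1$, then $\rho_j^2\ge n\lambda_j^2/4$, which gives the upper bound. ■

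For a general prior we cannot add the twin to the noise as in (a). The next lemma erases the sign of a weight by another route. Rare large weights are exchanged with common small ones, and what remains is paired with its own negative. Write $\varphi_a$ for the $\mathcal N(a,1)$ density, and let $K=[-\frac12,\frac12]$.

**Lemma C.2** *Let $\nu$ be a symmetric probability measure with $\int_{K^c}e^{5a^2}\nu(da)\le1/8$. There is a triple $(a,z,a')$ such that both $(a,z)$ and $(a',z)$ have law $\nu(da)\varphi_a(z)dz$, and $(-a,a')$ has the same law as $(a,a')$.*

*Proof.* Note that $\nu(K)\ge7/8$. For $a\notin K$ define
$$e_a(z)=(\varphi_a(z)-\varphi_{-a}(z))_+\,\mathbf 1\{|z|\le2|a|\},$$
and let
$$c(z)=\frac1{\nu(K)}\int_{K^c}e_a(z)\,\nu(da).$$
Since $e_{-a}(z)=e_a(-z)$, the function $c$ is even. If $a'\in K$, $a\notin K$ and $|z|\le2|a|$, then $|z-a'|\le3|a|$, so $\varphi_a(z)\le e^{5a^2}\varphi_{a'}(z)$. It follows that
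$$c\le\varphi_{a'}/7\quad\text{for every }a'\in K.\tag{3}$$

We build the joint law as a sum $Q_1+Q_2$. Let $Q_1$ be the measure
$$\nu(da)\,e_a(z)\,dz\,\frac{\nu(da')}{\nu(K)}\quad\text{on }\{a\notin K,\ a'\in K\},$$
plus its image under the exchange of $a$ and $a'$. Its $(a,z)$ marginal is $\nu(da)e_a(z)dz$ for $a\notin K$ and $\nu(da)c(z)dz$ for $a\in K$. Its $(a',z)$ marginal is the same. Its $(a,a')$ marginal is invariant under $a\mapsto-a$, because $\nu$ is symmetric and $\int e_a=\int e_{-a}$.

The density still to be supplied is
$$\ell_a=\varphi_a-e_a\quad(a\notin K),\qquad\ell_a=\varphi_a-c\quad(a\in K).$$
It is nonnegative by (3), and $\ell_{-a}(z)=\ell_a(-z)$. Let $o_a=\min(\ell_a,\ell_{-a})$. We claim that
$$\int o_a\ge\int(\ell_a-o_a).\tag{4}$$

For $a>1/2$ we have $o_a=\min(\varphi_a,\varphi_{-a})$, which has mass $2\Phi(-a)$. The difference $\ell_a-o_a$ vanishes for $z\le2a$ and is at most $\varphi_a$, so its mass is at most $\Phi(-a)$. The case $a<-1/2$ is symmetric.

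For $a\in K$ we have $o_a=\min(\varphi_a,\varphi_{-a})-c$. The left side of (4) is at least $2\Phi(-\frac12)-\frac17>0.47$. The right side is $1-2\Phi(-|a|)<0.39$. This proves (4).

Now set
$$q_a=\frac{\int\ell_a}{2\int o_a}\;o_a.$$
Then $q_a=q_{-a}$, and $q_a\le\ell_a$ by (4). Let $Q_2$ place the measure $\nu(da)q_a(z)dz$ on $a'=-a$, and the measure $\nu(da)(\ell_a-q_a)(z)dz$ on $a'=a$.

Since $\nu$ is symmetric and $q_a=q_{-a}$, both the $(a,z)$ and the $(a',z)$ marginal of $Q_2$ equal $\nu(da)\ell_a(z)dz$. The two choices $a'=\pm a$ each receive mass $\frac12\int\ell_a$, which is even in $a$. So the $(a,a')$ marginal of $Q_2$ is also invariant under $a\mapsto-a$, and $Q_1+Q_2$ is the required law. ■

**Proof of Theorem 4.2.** *Lower bound.* Fix $j$ and let $V_j=\{s:|s|\ge\theta_j\}$. On the event $w_j\in V_j$, set $w_j'=w_j$. If the complementary event has positive probability, let $\nu$ be the conditional law of $a=\sqrt n\,w_j$ on it. We check that Lemma C.2 applies.

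If $\sqrt n\,\theta_j=1/2$, then $\nu$ is supported in $K$. Otherwise $\Pr(|a|\ge s)<e^{-16s^2}$ for $1/2\le s<\sqrt n\,\theta_j$. The conditioning event then has probability at least $1-e^{-4}$, and integration by parts gives
$$\mathbf E\big[e^{5a^2};\ \tfrac12<|a|<\sqrt n\,\theta_j\big]\le e^{-11/4}+\int_{1/2}^\infty10s\,e^{-11s^2}ds=\tfrac{16}{11}e^{-11/4}<0.1.$$
The conditional expectation is therefore below $1/8$.

On the event $w_j\notin V_j$, use the triple of Lemma C.2 divided by $\sqrt n$. Lemma C.1 now gives $\mathrm{Struct}(n)\ge\Psi(n)$.

*Upper bound.* Let $b=2\ln(1/\epsilon)$ and $\eta=\epsilon/(2\sqrt n)$. If $\theta_j\le1$ and $|w_j|\ge\theta_j$, let $v_j$ have the sign of $w_j$, and let $|v_j|$ be $\min(|w_j|,2\sqrt b)$ rounded down to a multiple of $\eta$. Otherwise let $v_j=0$. Rounding loses at most a fraction $\epsilon$, so a nonzero $v_j$ satisfies
$$|v_j|\ge\theta_j/2\ge1/(4\sqrt n).$$

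We first bound the entropy of $v_j$. Suppose $\theta_j\le1$, since otherwise $v_j=0$. Then $\alpha=\Pr(v_j\ne0)\ge e^{-16n\theta_j^2}$, and hence
$$\alpha\le16n\,\mathbf Ev_j^2,\qquad\alpha\ln(1/\alpha)\le64n\,\mathbf Ev_j^2,\qquad\mathbf E|v_j/\eta|\le(8n/\epsilon)\,\mathbf Ev_j^2.$$
Encode whether $v_j=0$, and if not, encode the integer $i=v_j/\eta$ using the distribution $2^{-|i|}/3$. This gives
$$\mathrm{Ent}(v_j)\le\alpha\ln(e/\alpha)+\alpha\ln3+(\ln2)\,\mathbf E|v_j/\eta|\le(55n/\epsilon)\,\mathbf Ev_j^2.$$

Next we truncate the vector. Let $E_j$ be the event $\sum_{i<j}v_i^2<b$, and put $\tilde v_j=v_j\mathbf 1_{E_j}$. Then $\|\tilde{\mathbf v}\|^2\le5b$. The event $E_j$ is determined by $\tilde v_1,\dots,\tilde v_{j-1}$, and $v_j$ is independent of these variables. By the chain rule,
$$\mathrm{Ent}(\tilde{\mathbf v})=\sum_j\Pr(E_j)\,\mathrm{Ent}(v_j)\le\frac{55n}\epsilon\,\mathbf E\|\tilde{\mathbf v}\|^2\le\frac{275nb}\epsilon.$$

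Let $\mathcal H$ contain $\mathrm{sign}(\mathbf u^T\mathbf x)$ for each value $\mathbf u$ that $\tilde{\mathbf v}$ takes with probability at least $\exp(-275nb/\epsilon^2)$. By Markov's inequality, $\tilde{\mathbf v}$ is such a value with probability at least $1-\epsilon$. Also $\ln|\mathcal H|\le275nb/\epsilon^2$, so (1) gives $\mathrm{Est}_N(\mathcal H)\le\epsilon$.

It remains to bound the risk. Since $\tilde v_jw_j\ge\tilde v_j^2$, the classifier $\mathrm{sign}(\tilde{\mathbf v}^T\mathbf x)$ has error at most $\Phi(-\|\tilde{\mathbf v}\|)$. If $\|\tilde{\mathbf v}\|^2<b$, then no coordinate was capped or truncated. So outside an event of probability $\delta_n$,
$$\|\tilde{\mathbf v}\|\ge\min\big\{\sqrt b,\ (1-\epsilon)\|\mathbf w^{[n]}\|\big\}.$$
We have $\Phi(-\sqrt b)\le\epsilon/2$. Since $x\varphi_0(x)\le1/4$, we also have $\Phi(-(1-\epsilon)x)\le\Phi(-x)+\epsilon/2$ for $x\ge0$. Thus $\mathrm{App}(\mathcal H)\le\Psi(n)+\delta_n+2\epsilon$. ■

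## D Proof of Theorem 5.1

For two examples of the same task, symmetry of $M$ gives $\mathbf a^T\mathbf b'=\mathbf a'^T\mathbf b$. That is,
$$b_0+b_0'=\sum_{j=1}^k(a_jb_j'+a_j'b_j).$$
The right side depends only on the inputs, so $\mathrm{Bayes}(1)=0$.

Let $\mathbf a^1,\dots,\mathbf a^n$ be the vectors in the sample, and let $V$ be their span. Given these vectors, draw $\Delta$ uniformly among the symmetric matrices that vanish on $V$, independently of $M$. Then $M'=M+\Delta$ is uniform and independent of $(\mathbf a^1,\dots,\mathbf a^n,\Delta)$, and it produces the same sample as $M$. It is therefore a twin.

A fresh example has $\mathbf b=M'\mathbf a+\mathbf e$, where $\mathbf e=\Delta\mathbf a$. Guessing its label from its input and $M'$ amounts to guessing $e_0$ from $(\mathbf a,e_1,\dots,e_k)$.

The linear map $\Delta\mapsto\Delta\mathbf a$ takes values in $V^\perp$, and it is onto when $\mathbf a\notin V$. To see this, choose $\mathbf c\in V^\perp$ with $\mathbf c^T\mathbf a=1$. Any $\mathbf u\in V^\perp$ is then the image of
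$$\mathbf u\mathbf c^T+\mathbf c\mathbf u^T+(\mathbf u^T\mathbf a)\,\mathbf c\mathbf c^T.$$
Moreover $\Pr(\mathbf a\in V)\le2^{n-k-1}$. At this cost in total variation, we may take $\mathbf e$ to be uniform on $V^\perp$, with $(V,\mathbf e)$ independent of $\mathbf a$.

Write $\mathbf e=(e_0,\mathbf s)$. For any $\mathbf t\in\mathbb F_2^k$, adding $(0,\mathbf t)$ to all the $\mathbf a^i$ preserves their joint law. It transforms $V^\perp$ by $(e_0,\mathbf s)\mapsto(e_0+\mathbf t^T\mathbf s,\mathbf s)$. Hence $e_0$ is uniform given any $\mathbf s\ne0$.

If $\mathbf s=0$, then $\mathbf e\in V^\perp$ forces $\mathbf e=0$, which has probability at most $2^{n-k-1}$. The residual error is thus at least $1/2-2^{n-k}$, and Lemma 2.1 applies. ■

## E Proof of Theorem 6.1

For the upper bound, fix an algorithm $\mathcal A$, and let $\mathcal H$ consist of its outputs on all $2^u$ labelings of the unlabeled inputs. One labeling is the true one, so the expected approximation error is at most the expected risk of $\mathcal A$ with $u$ examples. By (1), the estimation error is at most $\sqrt{u/(2n)}$. Take the infimum over $\mathcal A$.

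For the lower bound, let $U$ be the $u$ additional examples together with their labels, and condition on $U$. This fixes $\mathcal H$. The posterior of $\mathbf w$ is $\mathcal N(\mu_U,\Sigma_U)$, with $\Sigma_U\preceq\Sigma\preceq I_p/n$. Draw $\mathbf w$ and $\mathbf w'$ independently from it, and set
$$\bar{\mathbf Z}=\mathbf w+\mathbf w'-\mu_U+\zeta,\qquad\zeta\sim\mathcal N(0,I_p/n-\Sigma_U),$$
with $\zeta$ independent of both.

This gives an $n$-twin for the conditional environment. Given $U$, the twin is independent of $\mathbf w$, so its residual error equals the Bayes error given $U$. Apply Lemma 2.1 and average over $U$. ■
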